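\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\disc}{\operatorname{disc}}

\title{The Value of Relocation in Multi-size Parcel Lockers:\\ Order-Tight Bounds for Balanced Instances with Memoryless Pickups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a parcel locker bank in which moving a stored parcel costs $\kappa$, and in which assortment, admission, placement, and relocation are optimized jointly. There are $n$ nested sizes, Poisson batch arrivals with offered load $N$, and memoryless pickups with probability $p$ per cycle. Locker costs and rejection penalties are of unit order, and every size is worth serving by a fixed margin. Let $m=\min\{n,1/p,\sqrt N\}$. For every demand mix, we construct an assortment and a policy whose cost per mean holding time exceeds the fluid bound by $O(\sqrt N\log^{3/4}(3+\min\{\kappa,1\}m))$. We prove a matching lower bound for balanced instances, in which demand and locker-cost increments are spread over all sizes. The lower bound holds for every assortment and for policies that know all future arrivals. With a budget of $M$ moves per mean holding time, the same bounds hold with $\sqrt N/M$ in place of $\kappa$. Thus, on balanced instances with $m\to\infty$, order $m\sqrt N$ moves are necessary and sufficient to attain the square-root excess cost of free relocation.
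\end{abstract}

\section{Introduction}

A parcel locker bank stores deliveries in compartments of several sizes until customers collect them. A parcel placed in an oversized locker holds it for a random time, even if a smaller locker is vacated the next day. The courier can correct this by moving the parcel, but moves take time. Existing models treat this option in different ways. \citet{SDR} optimize admission and assortment when relocation is free, and they identify its cost as an element that should be added to both problems. \citet{Sailer} exclude relocation. \citet{Moradi} charge for it and develop bid-price heuristics for a given configuration. We ask how much relocation is worth when both the assortment and the policy are chosen optimally, and how many moves are needed to obtain that value.

We use the Poisson arrivals and memoryless pickups of \citet{SDR}, with discretionary admission. Let $n$ be the number of sizes, $p$ the pickup probability, $N$ the offered load, and $\kappa$ the cost of a move. We assume that locker costs and penalties are of unit order and that every size is worth serving by a fixed margin. We show that the optimal cost per mean holding time exceeds the fluid bound by at most a constant times
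\[
\sqrt N\,\log^{3/4}\bigl(3+\min\{\kappa,1\}\,m\bigr),
\qquad m=\min\{n,\,1/p,\,\sqrt N\}.
\]
This order is exact, uniformly in all four parameters, for \emph{balanced} instances. These are the instances in which each size accounts for at least a constant multiple of $1/n$ of the demand and of the locker-cost range.

The formula has two consequences under these assumptions. First, if either the number of sizes or the mean holding time is bounded, forbidding relocation changes the excess cost by only a constant factor. Second, for balanced instances with large $m$, a modest number of moves does not help. A budget of $m^{1-\varepsilon}\sqrt N$ moves per mean holding time, with $\varepsilon>0$ fixed, leaves the excess at its no-relocation order. A budget of $m\sqrt N$ moves reduces it to the free-relocation order $\sqrt N$.

The exponent $3/4$ comes from up-right matching, introduced by \citet{KLM} and solved up to constants by \citet{Shor}, \citet{RT}, and \citet{LS}. The closest earlier result is due to \citet{CL}. They use up-right matching to show that a best-fit rule on a pre-partitioned memory wastes $O(\sqrt N\log^{3/4}N)$ space when files arrive and depart at random. Files are never moved in their model. Our treatment of the case without relocation adapts their idea to batches and finitely many sizes. \citet{Kanoria} also treats time as a second spatial coordinate, and uses hierarchical partitions, to analyze dynamic matching without reassignment.

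Trade-offs between moves and efficiency have been studied mainly for adversarial inputs. Examples include memory reallocation \citep{FKSW,Jin}, bin packing with repacking \citep{GGKW}, and matching on the line with recourse \citep{MN}. For loss networks, repacking appears as an idealized regime or as a source of bounds \citep{Kelly,JL}. We know of no earlier result that determines how many moves are needed to remove the $\log^{3/4}$ factor, or what smaller budgets achieve.

The contribution is this trade-off. The lower bound applies up-right matching to many small size--time rectangles, within which moves are too expensive to help, and averages over their positions to cover every assortment. The policy uses best fit on the same small scales and relocates parcels only to correct larger imbalances. A two-level layout keeps these corrections sparse, and a simulated reversible loss network keeps the layout feasible without evicting any parcel.

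Section~\ref{sec:model} defines the problem. Section~\ref{sec:lower} proves the lower bound, Section~\ref{sec:upper} constructs the assortment and policy, and Section~\ref{sec:value} combines them into the main result, Theorem~\ref{thm:main}. The supplementary material proves the discrepancy estimates used in both bounds.

\section{Multi-size Locker Problem with Relocation Costs}\label{sec:model}

\subsection{Operations and Costs}

Parcels and lockers have sizes $1,\dots,n$, and a parcel fits any locker of at least its size. An assortment $b\in\mathbb Z_+^n$ gives the number of lockers of each size. The bank starts empty. At replenishment $t$, a Poisson number of size-$i$ parcels with mean $\lambda_i>0$ arrives, independently across sizes and cycles.

The operator may rearrange the stored parcels and must then place or reject each new parcel. Every stored parcel that ends the replenishment in a different locker counts as one relocation. Stored parcels cannot be evicted. Between replenishments, each stored parcel is collected independently with probability $p\in(0,1)$. Policies may be randomized and history dependent. Unlike \citet{SDR}, we do not require admission when a locker of the parcel's own size is vacant.

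We measure costs per \emph{period} of $1/p$ cycles, the mean holding time. The offered loads are $L_i=\lambda_i/p$, and we assume $N=\sum_iL_i\ge1$. A size-$i$ locker costs $f_i$ per period, a size-$i$ rejection costs $\pi_i$, and a relocation costs $\kappa\in[0,\infty]$. The value $\kappa=\infty$ forbids relocation. Throughout, for a fixed $\eta>0$,
\begin{equation}\label{eq:costs}
\eta\le f_1\le\dots\le f_n,\qquad f_i+\eta\le\pi_i\le1\quad(i=1,\dots,n).
\end{equation}
An instance is \emph{balanced} if, in addition,
\begin{equation}\label{eq:balanced}
L_i\ge\eta N/n\quad(i\le n),\qquad f_{i+1}-f_i\ge\eta/n\quad(i<n).
\end{equation}
For example, $L_i=N/n$, $f_i=(1+i/n)/4$, and $\pi_i=2f_i$ define a balanced instance with $\eta=1/4$ for every $N$, $n$, and $p$.

The cost of an assortment and a policy is
\[
\sum_if_ib_i+\limsup_{T\to\infty}\frac1{pT}\,\E[\text{rejection and relocation costs in cycles }1,\dots,T].
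\]
Its \emph{excess} is this cost minus the fluid bound $\sum_if_iL_i$. Let $G(\kappa)$ be the infimum of the excess over assortments and policies. Let $H(M)$ be the corresponding infimum when relocations are free but their expected number per period, in the same long-run sense, is at most $M$.

Table~\ref{tab:notation} collects the notation. The letter $C$ denotes absolute constants, and $c$ denotes positive constants depending at most on $\eta$. Both may change between occurrences. We write $\ell(x)=\log^{3/4}(3+x)$. Replacing $x$ by a fixed multiple of a fixed power of $1+x$ changes $\ell(x)$ by at most a constant factor.

\begin{table}[htbp]
\centering\small
\caption{Notation for the relocation model}\label{tab:notation}
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$n$, $p$ & Number of sizes and pickup probability\\
$L_i$, $N$ & Offered load of size $i$ and total offered load\\
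$f_i$, $\pi_i$, $\kappa$ & Locker cost per period, rejection penalty, and relocation cost\\
$m$, $\ell(x)$ & $\min\{n,1/p,\sqrt N\}$ and $\log^{3/4}(3+x)$\\
$G(\kappa)$, $H(M)$ & Optimal excess with relocation cost $\kappa$ or relocation budget $M$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Clocks and Staircases}

Pickups can be generated by giving each locker a \emph{clock}. Just before each replenishment, the clock rings with probability $p$ and removes the occupant, if there is one. Rings are independent of one another and of the arrivals. No policy observes future rings.

We arrange counts of arrivals or rings in an array $(\xi_{it})$, with sizes $i=1,\dots,k$ and cycles $t=1,\dots,\tau$. A \emph{staircase} is a set $\{(i,t):i\le j_t\}$, where $0\le j_1\le\dots\le j_\tau\le k$. Define
\[
\disc(\xi)=\max_{S\text{ a staircase}}\Bigl|\sum_{(i,t)\in S}(\xi_{it}-\E\xi_{it})\Bigr|.
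\]
For a random variable $Z$, write $\|Z\|_r=(\E|Z|^r)^{1/r}$.

\begin{lemma}\label{lem:disc}
\textup{(a)} Suppose that the entries are independent Poisson or binomial variables, their means do not depend on $t$, and their total mean is at most $\mu$, where $\mu\ge1$. Then
\[
\|\disc(\xi)\|_8\le C\sqrt\mu\,\ell(\min\{k,\tau,\mu\}).
\]
\textup{(b)} For a $g\times g$ array of independent Poisson variables with mean $\theta\ge1$,
\[
\E\max_U\sum_{(i,t)\in U}(\xi_{it}-\theta)\ge c\,g\sqrt\theta\,\ell(g),
\]
where $U$ ranges over complements of staircases.
\end{lemma}

Appendix~\ref{app:disc} derives the lemma from the up-right matching theorem.

\section{Lower Bound for Arbitrary Assortments and Policies}\label{sec:lower}

Fix an assortment and a policy. The expected time averages used in this section are bounded, so we may fix a sequence of horizons along which they all converge. Let $\mathcal E$ be the limiting excess of facility and rejection costs. Let $\bar M$ be the limiting number of relocations per period.

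\begin{theorem}\label{thm:lower}
Under \eqref{eq:costs}, every assortment and policy satisfy $\mathcal E\ge c\sqrt N$. If the instance is balanced, then
\[
\mathcal E+\kappa\bar M\ge c\sqrt N\,\ell(\kappa m)\qquad\text{for all }0\le\kappa\le1.
\]
Both bounds hold even if the policy knows all arrivals in advance.
\end{theorem}

\begin{proof}
\emph{Accounting.} Let $y_{ik}$ be the average number of size-$i$ parcels in size-$k$ lockers after replenishment, and let $v_k$ be the average number of vacant size-$k$ lockers. Per period, let $r_i$ count size-$i$ rejections, let $z_{ik}$ count new size-$i$ parcels placed in size-$k$ lockers, and let $M_{ik}$ count relocations of size-$i$ parcels out of size-$k$ lockers. Size-$i$ parcels are collected from size-$k$ lockers at rate $y_{ik}$ per period. Flow conservation therefore gives
\begin{equation}\label{eq:flow}
L_i=r_i+\sum_ky_{ik},\qquad b_k=v_k+\sum_iy_{ik},\qquad z_{ik}\le y_{ik}+M_{ik}.
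\end{equation}
Consequently, for every vector $\psi$,
\begin{equation}\label{eq:identity}
\sum_k\psi_k(b_k-L_k)=\sum_k\psi_kv_k+\sum_{i\le k}(\psi_k-\psi_i)y_{ik}-\sum_i\psi_ir_i.
\end{equation}
Put $V=\sum_kv_k$, $R=\sum_ir_i$, and $Q=\sum_{i\le k}(k-i)y_{ik}/n$. Taking $\psi=f$ and adding the penalties gives $\mathcal E\ge\eta(V+R)$. For balanced instances it gives
\begin{equation}\label{eq:VRQ}
\mathcal E\ge\eta(V+R+Q).
\end{equation}

\emph{The square-root bound.} Let $A$ and $\Phi$ be the total numbers of arrivals and rings in $\tau=\lceil1/p\rceil$ consecutive cycles. The quantity $(A-\Phi)^+$ is at most the initial number of vacancies plus the number of rejections. Since $1\le p\tau\le2$, averaging over starting times gives $\E(A-\Phi)^+\le V+2R$. Also, $\sum_kb_k-N=V-R\le V$, so $\E\Phi\le\E A+2V$. Independence and Jensen's inequality give
\[
\E(A-\Phi)^+\ge\E(A-\E A)^+-2V\ge c\sqrt N-2V.
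\]
This proves the first claim. It also proves the second when $\kappa m\le4/\sqrt\eta$.

\emph{One rectangle.} Assume that the instance is balanced and $\kappa m>4/\sqrt\eta$. Set
\[
g=\lfloor\sqrt\eta\,\kappa m/4\rfloor,\qquad
w=g\Bigl\lfloor\frac{\kappa n}{2g}\Bigr\rfloor,\qquad
\tau=g\Bigl\lfloor\frac{\kappa}{pg}\Bigr\rfloor.
\]
Then $g\ge1$, $\kappa n/4\le w\le\kappa n/2$, and $\kappa/2\le p\tau\le\kappa$. Consider a rectangle formed by the sizes $I=\{i_0,\dots,i_0+w-1\}$ and $\tau$ consecutive cycles. Let $U$ be the complement of a staircase in this rectangle, so that $U$ is closed under increasing the size and decreasing the time. Let $A(U)$ and $\Phi(U)$ count its arrivals and rings. On every sample path,
\begin{equation}\label{eq:cut}
A(U)-\Phi(U)\le V_I+R_I+M_I+Z_I.
\end{equation}
Here $V_I$ counts the initially vacant lockers with sizes in $I$. During the $\tau$ cycles, $R_I$ counts rejections with sizes in $I$, $M_I$ counts relocations out of lockers with sizes in $I$, and $Z_I$ counts arrivals with sizes in $I$ that are placed in lockers larger than all sizes in $I$.

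To verify \eqref{eq:cut}, take an arrival in $U$ that is placed in a locker with size in $I$. If it is that locker's first occupant in the rectangle, charge it to an initial vacancy. Otherwise, charge it to the relocation or ring that removed the previous occupant. Such a ring has at least the arrival's size and occurs no later, so it belongs to $U$. Distinct arrivals receive distinct charges.

By \eqref{eq:balanced}, each arrival count is the sum of a Poisson variable with mean $\eta pN/n$ and an independent Poisson remainder. Divide the rectangle into $g\times g$ equal cells. The first components have cell mean
\[
\theta=\frac{\eta pNw\tau}{ng^2}\ge\frac{\eta\kappa^2N}{8g^2}\ge1.
\]
Choose $U$ to be a maximizer in Lemma~\ref{lem:disc}(b) for these cell counts, using the same tie-breaking rule in every rectangle. Let $\rho_j\in[0,1]$ be the expected fraction of cycles $t$ for which $(i_0+j,t)\in U$. This number does not depend on the position of the rectangle. Because $U$ is independent of the remainders and the rings,
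\begin{equation}\label{eq:gain}
\E[A(U)-\Phi(U)]\ge c\kappa\sqrt N\,\ell(\kappa m)-p\tau\sum_{j=0}^{w-1}\rho_j(b_{i_0+j}-L_{i_0+j}).
\end{equation}

\emph{Averaging over rectangles.} Sum over the $n-w+1\ge n/2$ values of $i_0$, and average over starting times. The sums in \eqref{eq:gain} combine into $\sum_k\psi_k(b_k-L_k)$, where
\[
\psi_k=\sum_{j=0}^{w-1}\rho_j\,\mathbf 1\{1\le k-j\le n-w+1\}.
\]
We have $0\le\psi_k\le w$. Increasing $k$ by one adds at most one term and removes at most one, so $|\psi_{k+1}-\psi_k|\le1$. Hence \eqref{eq:identity} bounds the combined sum by $wV+nQ$, whatever the assortment.

Each size belongs to at most $w$ intervals $I$. The first three terms of \eqref{eq:cut} thus contribute at most $wV+p\tau w(R+\bar M)$. A size-$i$ arrival placed in a size-$k$ locker is counted by $Z_I$ for at most $\min\{w,k-i\}$ intervals. By \eqref{eq:flow}, the last term contributes at most $p\tau(nQ+w\bar M)$. Altogether,
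\[
c\,n\kappa\sqrt N\,\ell(\kappa m)
\le2wV+2p\tau nQ+p\tau w(R+2\bar M)
\le2\kappa n\,(V+Q+R+\kappa\bar M).
\]
Dividing by $\kappa n$ and using \eqref{eq:VRQ} completes the proof.
\end{proof}

\section{Locker Assortment and Relocation Policy}\label{sec:upper}

The construction has one integer parameter $K$, with $1\le K\le m$. Set
\[
\sigma=\sqrt N\,\ell(m/K),\qquad\tau=\lceil1/(pK)\rceil,
\]
and divide time into \emph{windows} of $\tau$ cycles. Then $\sigma/K\ge1$ and $1/K\le p\tau\le2/K$. In particular, there are at most $K$ windows per period.

\subsection{Blocks and Permanent Lockers}

Split $(0,N]$ into consecutive half-open intervals of lengths $L_1,\dots,L_n$. Let $\iota(x)$ be the index of the interval containing $x$. Give each size-$i$ arrival an independent uniform \emph{rank} in the $i$th interval.

Now cut $(0,N]$ at the multiples of $N/K$ and after every $\lceil n/K\rceil$th size interval. This produces at most $2K$ \emph{blocks} $(x_{k-1},x_k]$. Block $k$ has length $w_k\le N/K$ and meets at most $2n/K$ sizes. A parcel belongs to the block containing its rank. Different blocks have independent Poisson arrivals.

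Install one locker for each integer in $(0,N]$, as follows. Let $D\ge1$ be an integer, specified below. In block $k$, the lowest $D$ integers, or all of them if there are fewer, give \emph{home lockers} of size $\iota(x_k)$. Every other integer $x$ gives a \emph{permanent locker} of size $\iota(x)$. Denote the two counts by $h_k$ and $c_k$, so that $w_k-D-1\le c_k\le w_k$.

The function $f_{\iota(x)}$ is nondecreasing and lies in $[0,1]$. Its sum over the integers is at most its integral plus one, and its increments across the blocks sum to at most one. These lockers therefore cost at most
\begin{equation}\label{eq:facility}
\sum_if_iL_i+1+D.
\end{equation}

For block $k$ and window $s$, let $\Delta_{ks}$ be the discrepancy of the arrival array plus the discrepancy of the ring array of the permanent lockers. Both arrays have total mean at most $2N/K^2$. Moreover, $\min\{2n/K,\tau,2N/K^2\}\le2(m/K)^2$. Lemma~\ref{lem:disc}(a) gives an absolute constant $C_0\ge1$ such that, for every $D\ge1$,
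\[
\|\Delta_{ks}\|_8\le a:=C_0\sigma/K.
\]
Take $C_0$ large enough that a Poisson variable with mean $\sigma/K$ also has eighth-moment norm at most $a$. Finally, set $D=1+\lceil4Ka\rceil$. Thus $\sqrt N\le D-1$ and $D\le C\sigma$.

\begin{lemma}\label{lem:walk}
If $\zeta_1,\zeta_2,\dots$ are i.i.d.\ and $\|\zeta_1\|_8\le a$, then $\Gamma=\sup_{r\ge0}\sum_{s=1}^r(\zeta_s-2a)$ satisfies $\E\Gamma^2\le Ca^2$.
\end{lemma}

\begin{proof}
The centered partial sums $S_r$ satisfy $\E S_r^8\le Cr^4a^8$. Since $\E\zeta_1\le a$, we have $\Gamma^2\le\sum_{r\ge1}((S_r-ar)^+)^2\le\sum_{r\ge1}S_r^8/(ar)^6$. Take expectations.
\end{proof}

Permanent lockers are operated by \emph{best fit}, and their occupants never move. Arrivals are considered in decreasing size order. Each parcel offered to block $k$ takes the lowest-numbered vacant compatible permanent locker of that block. If there is none, the parcel \emph{overflows}. An admission rule may withhold some arrivals instead of offering them. Let $R_{ks}$ be the number withheld in window $s$.

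\begin{lemma}\label{lem:bestfit}
\textup{(a)} Suppose that block $k$ has operated since time $-\infty$. Let $V_k$ be its number of vacant permanent lockers at a window boundary, and number the preceding windows backward by $s=1,2,\dots$. Almost surely, $V_k\le4a+\Gamma_k+\Gamma'_k$, where
\[
\Gamma_k=\sup_{r\ge0}\sum_{s=1}^r(\Delta_{ks}-2a),\qquad
\Gamma'_k=\sup_{r\ge0}\sum_{s=1}^r(R_{ks}-2a).
\]
\textup{(b)} The overflow of block $k$ in a window is at most a variable $O_k$ with $\|O_k\|_2\le Ca$. This variable depends only on the block's arrivals and permanent-locker rings in that window.
\end{lemma}

\begin{proof}
(a) Within the block, let $v_t(i)$ count vacant permanent lockers of size at most $i$ after replenishment $t$. Let $\phi_t(i)$ and $A_t(i)$ be the corresponding counts of rings and arrivals. If $v_t(i)>0$, let $j\le i$ be the largest size with a vacancy. Best fit must have placed every offered parcel of size at most $j$ in a locker of size at most $j$. Hence
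\begin{equation}\label{eq:back}
v_t(i)=v_t(j)\le v_{t-1}(j)+\phi_t(j)-A_t(j)+(\text{number withheld at }t).
\end{equation}
The block has a permanent locker of size $j$, and all its $D$ home lockers have lower numbers. Therefore $\E[\phi_t(j)-A_t(j)]\le-p(D-1)$ for each such fixed $j$.

Iterate \eqref{eq:back} backward from $i=n$, stopping when the vacancy term is zero. The selected sizes are nondecreasing in forward time. With zeros inserted before the stopping time, they form a staircase in each window. Since $p\tau(D-1)\ge4a$, each complete window contributes at most $\Delta_{ks}+R_{ks}-4a$. The last, possibly incomplete, window contributes at most $\Delta_{ks}+R_{ks}$. This gives the claim if the iteration stops. If $\Gamma'_k<\infty$, it must stop, because vacancies are bounded and $\sum_{s\le r}(\Delta_{ks}-2a)\to-\infty$ almost surely. If $\Gamma'_k=\infty$, there is nothing to prove.

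(b) Let $O_k$ be the overflow in a comparison system that starts the window full, has the same rings, and is offered every arrival. Its vacant set remains a subset of the actual vacant set. Indeed, rings and withheld arrivals preserve this inclusion. If an arrival takes an actual locker that is also vacant in the comparison system, it takes the same locker there. Thus the actual overflow is at most $O_k$.

Write $\Delta=\Delta_{ks}$. Applying \eqref{eq:back} to the comparison system bounds its vacancies at any time by the centered sum over a staircase truncated at that time. A truncated staircase is a difference of two nested staircases, so these vacancies never exceed $2\Delta$. Let $W$ count rings at vacant lockers. Conservation gives
\[
O_k=\text{arrivals}-\text{rings}+W+\text{final vacancies}\le p\tau(D+1)+3\Delta+W.
\]
The conditional means of the increments of $W$ sum to at most $2p\tau\Delta\le4\Delta$. Its martingale part has second moment at most $4\E\Delta$. Since $a\ge1$, it follows that $\|W\|_2\le Ca$. Finally, $p\tau(D+1)\le Ca$.
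\end{proof}

\begin{theorem}\label{thm:nomove}
Under \eqref{eq:costs}, there is an assortment for which best fit, admitting every parcel that fits and never relocating, has excess at most $C\sqrt N\,\ell(m)$.
\end{theorem}

\begin{proof}
Take $K=1$, install only the permanent lockers, offer every arrival, and reject the overflow. The resulting finite Markov chain can reach the empty state from every state, so its long-run cost is its stationary cost. Lemmas~\ref{lem:walk} and~\ref{lem:bestfit}(a) give $\E V_1\le Ca$. By flow conservation, the rejection rate per period is $N-c_1+\E V_1\le D+1+Ca\le C\sigma$. Combine this with \eqref{eq:facility}.
\end{proof}

\subsection{Layouts for Overflow Parcels}

From now on, $K\ge2$. Parcels that overflow the permanent lockers are called \emph{mobile}. They wait in a holding area until the window ends and are then arranged in home lockers and in $P$ \emph{reserve lockers} of size $n$. The number $P$ is chosen in Section~\ref{sec:filter}.

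Let $X_k$ be the total number of block-$k$ parcels present, including those in permanent lockers. Define
\[
z_k=(X_k-c_k)^+,\qquad y_k=\min\{z_k,h_k\},\qquad e_k=z_k-y_k,\qquad d_k=h_k-y_k.
\]
We will keep $y_k$ mobile parcels in the home lockers of block $k$, leaving $d_k$ of these lockers spare. Another $e_k$ parcels of the block will be \emph{guests} elsewhere. All four quantities are $1$-Lipschitz functions of $X_k$.

Partition the blocks, in increasing order, into at most $J=\lceil\sqrt{2K}\rceil$ \emph{groups} of at most $J$ consecutive blocks. Let $E_j$ and $F_j$ be the sums of $e_k$ and $d_k$, respectively, over group $j$ and all higher groups. Empty sums are zero. Put
\[
\Psi(X)=\max_j\,(E_j-F_{j+1}).
\]
This function is nonnegative and integer valued, $\Psi(0)=0$, and its sublevel sets are finite. Raising one coordinate of $X$ by one raises $\Psi$ by zero or one.

Suppose that $\Psi(X)\le P$. List the guests in decreasing group order. Separately, list the reserve lockers, followed by the spare home lockers in decreasing group order. Match the two lists position by position. A group-$j$ guest has position at most $E_j\le P+F_{j+1}$. It therefore receives a reserve locker or a locker of a higher group, and it fits. Let $\gamma_{ij}(X)$ count the group-$i$ guests matched to group-$j$ lockers, treating the reserve as an additional group.

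An \emph{$X$-layout} is any placement with these counts. It has $y_k$ parcels of block $k$ at home, $e_k$ guests from block $k$, at most $d_k$ guests in the home lockers of block $k$, and group table $\gamma(X)$. All other mobile parcels stay in the holding area. Below, primes denote quantities associated with a second vector $X'$.

\begin{lemma}\label{lem:layout}
Let $\Psi(X),\Psi(X')\le P$. Suppose that $u$ parcels have been collected from an $X$-layout and that, including the holding area, at least $z'_k$ mobile parcels of each block $k$ are present. Then an $X'$-layout can be reached with at most $u+7\delta+2\Theta$ relocations, where
\[
\delta=\sum_k|X'_k-X_k|,\qquad\Theta=\sum_j\bigl(|E'_j-E_j|+|F'_j-F_j|\bigr).
\]
\end{lemma}

\begin{proof}
The pair of groups at list position $r$, and whether a guest occupies that position, are determined by comparing $r$ with the numbers $E_j$, $P$, and $P+F_j$. They differ between $X$ and $X'$ for at most $\Theta$ positions. Hence $\sum_{i,j}(\gamma_{ij}-\gamma'_{ij})^+\le\Theta$.

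Remove parcels from the old layout until it respects the new counts $y'_k$, $e'_k$, $d'_k$, and $\gamma'_{ij}$ as upper bounds. This requires at most $3\delta+\Theta$ removals. The remaining placement extends to an $X'$-layout. The missing home parcels fit because $y'_k+d'_k=h_k$. The missing guests can be added according to $\gamma'$, because its row sums are the required guest counts and its column sums do not exceed the available spare or reserve lockers. Any locker of the prescribed group is compatible.

The extension inserts at most $u+\delta+(3\delta+\Theta)$ parcels. Adding the removals proves the bound.
\end{proof}

\subsection{Admission Filter}\label{sec:filter}

The admission rule must maintain $\Psi(X)\le P$ while rejecting few parcels. Let $X^\circ$ have independent Poisson coordinates with means $w_k$.

\begin{lemma}\label{lem:reserve}
There is an integer $P\le C\sqrt N$ such that $\Pr(\Psi(X^\circ)\le P)\ge1/2$ and $\Pr(\Psi(X^\circ)=P)\le1/\sqrt N$.
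\end{lemma}

\begin{proof}
Put $Y_k=X^\circ_k-c_k-h_k$. Then $e_k=Y_k^+$ and $e_k-d_k=Y_k+(c_k-X^\circ_k)^+$. Hence
\[
\Psi(X^\circ)\le\max_j\sum_{k\text{ in group }j}Y_k^+
+\max_l\Bigl|\sum_{k\ge l}Y_k\Bigr|+\sum_k(c_k-X^\circ_k)^+.
\]
Every sum of consecutive $Y_k$ has mean at most one in absolute value. The group sums in the first term thus have means at most $J(\sqrt{N/K}+1)\le C\sqrt N$. Their variances sum to at most $N$, so their maximum has mean at most $C\sqrt N$. Doob's inequality bounds the mean of the second term by $1+2\sqrt N$.

If $c_k>0$, then $w_k-c_k\ge D-1\ge\sqrt N$. The inequality $(x-y)^+\le x^2/(4y)$, valid for $y>0$, gives $\E(c_k-X^\circ_k)^+\le w_k/(4\sqrt N)$. Thus $\E\Psi(X^\circ)\le C\sqrt N$.

Among the $\lceil\sqrt N\rceil$ consecutive integers starting at $\lceil2\E\Psi(X^\circ)\rceil$, choose $P$ with the smallest probability. This gives the second bound, and Markov's inequality gives the first.
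\end{proof}

The filter simulates a continuous-time loss network. Let $\nu=-\log(1-p)$. Since $p\le1/K\le1/2$, we have $\nu\le2p$. Virtual parcels arrive with intensity $\nu$ per unit of rank and time, and have independent exponential lifetimes of rate $\nu$. An arrival is accepted if adding it preserves $\Psi(X)\le P$. By detailed balance, the stationary law of $X$ is the law of $X^\circ$ conditioned on $\Psi\le P$. This is the usual truncation property of loss networks \citep{Kelly}.

The simulation can be driven by the actual data. Virtual parcels that arrive in $(t-1,t]$ and whose lifetimes extend beyond $t$ form a Poisson process of intensity $1-\exp(-\nu)=p$ on $(0,N]$. We identify them with batch $t$. A parcel present at $t-1$ leaves by $t$ with probability $p$, as required. At replenishment $t$, the operator samples the virtual history of $(t-1,t]$ from its conditional law given the observed batch and pickups. This history includes fictitious parcels whose lifetimes end before $t$. By memorylessness, no future information is needed. At integer times, $X$ counts exactly the accepted batch parcels that have not been collected.

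\subsection{Policy and Performance}

We first define an \emph{ideal system} with an unlimited holding area. Parcels accepted by the filter are offered to the permanent lockers, and the overflow enters the holding area. At the end of each window, the mobile parcels are rearranged into an $X$-layout by Lemma~\ref{lem:layout}. Block $k$ has $X_k-c_k+V_k$ mobile parcels, a number between $z_k$ and $z_k+V_k$. Thus the rearrangement is always possible, and it leaves at most $\sum_kV_k$ parcels in the holding area.

Observed at window boundaries, with each parcel described by its block, size, and location, the ideal system is a finite Markov chain. We start it from a stationary law and, for the analysis, extend it to negative times.

The actual bank has $2B$ \emph{holding lockers} of size $n$, where $B=\lceil C_1\sigma\rceil$ and $C_1$ is a sufficiently large absolute constant. Algorithm~\ref{alg:policy} follows the ideal system whenever these lockers suffice. A parcel present only in the ideal system is a \emph{phantom}, and its pickup is simulated. All parcels in the initial ideal state are phantoms.

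\begin{algorithm}[htbp]
\caption{Admission and relocation during one window}\label{alg:policy}
\begin{algorithmic}[1]
\State Declare the window \emph{open} if $\sum_kV_k\le B$ in the ideal system at its start
\If{the window is open}
\State Move each actual parcel whose location differs from its ideal location, treating all holding lockers as one location
\EndIf
\For{each arrival in the window}
\If{the filter blocks it}
\State Reject it
\ElsIf{the ideal system assigns it a permanent locker}
\State Place it in that locker
\ElsIf{the window is open and it is among the window's first $B$ mobile arrivals}
\State Place it in a vacant holding locker
\Else
\State Reject it, and keep it in the ideal system as a phantom
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The moves at a window boundary are made during the last replenishment of the preceding window. The policy is feasible because an open window starts with at most $B$ occupied holding lockers and fills at most $B$ more. A closed window fills none.

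\begin{theorem}\label{thm:upper}
Under \eqref{eq:costs}, for every integer $2\le K\le m$, the assortment above and Algorithm~\ref{alg:policy} have facility and rejection excess at most $C\sqrt N\,\ell(m/K)$. The expected number of relocations per period is at most $CK\sqrt N\,\ell(m/K)$.
\end{theorem}

\begin{proof}
By \eqref{eq:facility}, the facility excess is at most $1+D+P+2B\le C\sigma$. It suffices to show that a window has at most $C\sigma/K$ expected rejections and, on average, at most $C\sigma$ relocations.

\emph{Filter rejections.} Let $\Lambda_s$ be $\nu N$ times the length of time in window $s$ during which $\Psi(X)=P$. Virtual arrivals are blocked only during this time. By Lemma~\ref{lem:reserve}, their expected number is at most
\begin{equation}\label{eq:blocked}
\E\Lambda_s\le\nu N\tau\cdot\frac2{\sqrt N}\le\frac{8\sqrt N}K.
\end{equation}

\emph{Closed windows.} Number the windows backward from a boundary. For a stationary nonnegative sequence, the maximal ergodic inequality states that $\Pr(\sup_r r^{-1}\sum_{s\le r}\Lambda_s>x)\le\E\Lambda_1/x$. Therefore the event
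\[
\mathcal G=\Bigl\{\sum_{s=1}^r\Lambda_s\le r\sigma\text{ for all }r\ge1\Bigr\}
\]
has probability at least $1-8/K$.

Blocked arrivals do not change $X$. Conditional on the whole path of $X$, they form independent Poisson processes for the different blocks, with rate $\nu w_k$ while block $k$ is blocked. On $\mathcal G$, the conditional mean for block $k$ over the last $r$ windows is at most $(w_k/N)r\sigma\le r\sigma/K$. Hence, on $\mathcal G$, the partial sums of $R_{ks}$ can be dominated simultaneously by independent random walks, one per block, with Poisson increments of mean $\sigma/K$.

By Lemma~\ref{lem:walk}, the variables $\Gamma'_k$ are dominated on $\mathcal G$ by independent variables with second moments at most $Ca^2$. The variables $\Gamma_k$ are independent of one another and satisfy the same moment bound. A sum of at most $2K$ such variables has mean at most $C\sigma$ and variance at most $C\sigma^2/K$. Apply Chebyshev's inequality to the two sums separately. For large enough $C_1$, Lemma~\ref{lem:bestfit}(a) gives
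\begin{equation}\label{eq:closed}
\Pr(\text{a given window is closed})\le C/K.
\end{equation}

\emph{Other rejections.} Let $O=\sum_kO_k$, with $O_k$ from Lemma~\ref{lem:bestfit}(b). The summands are independent, so $\E O\le C\sigma$ and $\operatorname{Var}O\le C\sigma^2/K$. We may assume $B\ge\E O+\sigma$. The variable $O$ is independent of whether the window is open. Thus the expected number of rejections not caused by the filter is at most
\[
\E O\cdot\Pr(\text{closed})+\E(O-B)^+
\le\frac{C\sigma}K+\frac{\operatorname{Var}O}{4\sigma}\le\frac{C\sigma}K.
\]

\emph{Relocations.} An actual parcel moves only if its ideal location has changed since the two locations last agreed. Each actual relocation can therefore be charged to a distinct ideal relocation, and it suffices to bound the terms in Lemma~\ref{lem:layout}. In stationarity, mobile parcels are collected at the rate at which they arrive. Hence $\E u\le\E O\le C\sigma$.

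Let $X$ and $X'$ be the states at the two ends of a window. Let $\widetilde X$ be the final state obtained from $X$ with the same virtual arrivals and lifetimes, but with the filter switched off. The sum $\sum_k|\widetilde X_k-X'_k|$ is at most the number of blocked arrivals. By \eqref{eq:blocked}, replacing $X'$ by $\widetilde X$ changes $\E(\delta+\Theta)$ by at most $8(2J+1)\sqrt N/K\le C\sqrt N$.

The law of $(X,\widetilde X)$ has density at most two with respect to the corresponding law for the stationary unfiltered system. It is thus enough to bound expectations under the latter law. Under that law the blocks are independent, $X_k$ and $\widetilde X_k$ have the same distribution, and
\[
\E(\widetilde X_k-X_k)^2=2w_k\bigl(1-(1-p)^\tau\bigr)\le4w_k/K.
\]
Summing square roots over at most $2K$ blocks gives $\E\delta\le4\sqrt N$. Each increment $\widetilde E_j-E_j$ or $\widetilde F_j-F_j$ is a sum of independent mean-zero terms, with the $k$th bounded in absolute value by $|\widetilde X_k-X_k|$. Its second moment is therefore at most $4N/K$. Consequently, $\E\Theta\le4J\sqrt{N/K}\le C\sqrt N$. Lemma~\ref{lem:layout} now gives at most $C\sigma$ expected ideal relocations per window.
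\end{proof}

\begin{remark}
The choice of about $\sqrt K$ groups balances two estimates. With $J$ equal groups, the reserve must cover about $\sqrt{NK}/J$ guests from one group, while shifts in the two lists cause about $J\sqrt{N/K}$ moves per window. Both are of order $\sqrt N$ when $J$ is of order $\sqrt K$.
\end{remark}

\section{Value of Relocation}\label{sec:value}

\begin{theorem}\label{thm:main}
Consider the model of Section~\ref{sec:model} under \eqref{eq:costs}. For all $\kappa\in[0,\infty]$ and $M\ge0$,
\begin{align*}
c\sqrt N\le G(\kappa)&\le C\sqrt N\,\log^{3/4}\bigl(3+m\min\{1,\kappa\}\bigr),\\
c\sqrt N\le H(M)&\le C\sqrt N\,\log^{3/4}\bigl(3+m\min\{1,\sqrt N/M\}\bigr),
\end{align*}
where $\sqrt N/0=\infty$. If the instance is balanced, the right-hand expressions are also lower bounds with $c$ in place of $C$. All lower bounds hold for policies that know every future arrival. The constant $C$ is absolute, and $c$ depends only on $\eta$.
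\end{theorem}

\begin{proof}
The lower bounds on $G$ follow from Theorem~\ref{thm:lower}, applied with $\min\{1,\kappa\}$. For $H$, apply that theorem with $\kappa=\min\{1,\sqrt N/M\}$. A policy within budget has $\kappa\bar M\le\sqrt N\le\mathcal E/c$, so the relocation term can be absorbed into $\mathcal E$.

For the upper bound on $G$, Theorem~\ref{thm:nomove} suffices if $\kappa>1/2$ or $m<2$. Otherwise, use Theorem~\ref{thm:upper} with $K=\lfloor\min\{1/\kappa,m\}\rfloor$. Then $\kappa K\le1$ and $m/K\le2\max\{1,\kappa m\}$, which gives the bound.

For the upper bound on $H$, put $x=m\min\{1,\sqrt N/M\}$ and $y=C_2(1+x)^2$, where $C_2\ge1$ is a large absolute constant. If $m<2y$, then $\ell(m)\le C\ell(x)$, and Theorem~\ref{thm:nomove} suffices. Otherwise $x<m$, so $Mx=m\sqrt N$. Take $K=\lfloor m/y\rfloor\ge2$. Since $m/K\le2y$, Theorem~\ref{thm:upper} gives excess at most $C\sqrt N\,\ell(x)$. Its relocation rate is at most
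\[
C\,\frac my\sqrt N\,\ell(2y)=CM\,\frac{x\,\ell(2y)}y\le CM\,\frac{\ell(2y)}{\sqrt y}.
\]
The constant in this display does not depend on $C_2$, so the rate is at most $M$ when $C_2$ is large enough.
\end{proof}

\begin{remark}
For every demand mix satisfying \eqref{eq:costs}, $G(\infty)/G(0)\le(C/c)\,\ell(m)$. A bounded number of sizes or a bounded mean holding time is therefore enough to keep the two optimal excess costs within a constant factor. Mandatory own-size admission can only raise the free-relocation optimum. Thus the policy of Theorem~\ref{thm:nomove} has the same guarantee against the model of \citet{SDR}.
\end{remark}

\begin{remark}
Balanced instances with $n\ge\sqrt N$ and $1/p\ge\sqrt N$ are the locker analogue of the continuous setting of \citet{CL}. An average of $\rho\in(0,1]$ moves per arriving parcel corresponds to $M=\rho N$. The optimal excess is then
\[
\Theta\Bigl(\sqrt N\,\log^{3/4}\bigl(3+\min\{1/\rho,\sqrt N\}\bigr)\Bigr).
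\]
In this regime, as $N\to\infty$, a square-root excess is attainable exactly when $\rho$ stays bounded away from zero.
\end{remark}

\section{Conclusion}

We incorporated relocation costs and budgets into the joint assortment and admission problem. Under Poisson arrivals, memoryless pickups, and the cost assumptions \eqref{eq:costs}, the bounds determine the optimal excess up to constants for every balanced instance. The number of sizes, the holding time, and the load enter the logarithmic factor only through $m=\min\{n,1/p,\sqrt N\}$. On balanced instances with large $m$, the square-root excess survives exactly when a move costs $O(1/m)$.

We have not optimized the constants, and the results do not quantify percentage savings for a small bank. For unbalanced instances the upper bound remains valid but need not be tight. A matching expression for every demand mix, and an extension to age-dependent pickups, remain open.

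\appendix
\begin{center}{\Large\textbf{Supplementary Material}}\end{center}

\section{Proof of the Discrepancy Estimates}\label{app:disc}

Call a subset of $[0,1]^2$ a staircase if it is closed under decreasing the first coordinate and increasing the second. We use two published results. All constants in this appendix are absolute.

The first is the up-right matching theorem \citep{Shor,RT,LS}, in the equivalent form given by Hall's theorem. For $k\ge1$ independent uniform points $Y_i$ in the square and independent uniform signs $\epsilon_i$,
\begin{equation}\label{eq:LS}
c\sqrt k\,\ell(k)\le\E\sup_{S\text{ a staircase}}\sum_{i=1}^k\epsilon_i\mathbf 1\{Y_i\in S\}\le C\sqrt k\,\ell(k).
\end{equation}
For a Poisson number of points with mean $\mu$, the upper bound holds with $\mu$ in place of $k$, by the Cauchy--Schwarz inequality and the concavity of $\ell^2$. The lower bound holds for $\mu\ge1$, because the count is then at least $\mu/2$ with probability bounded away from zero.

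The second is a case of Theorem~6.20 of \citet{LT}. Independent mean-zero random vectors $Z_i$ in a normed space, each of norm at most one, satisfy
\begin{equation}\label{eq:HJ}
\Bigl(\E\Bigl\|\sum_iZ_i\Bigr\|^8\Bigr)^{1/8}\le C\Bigl(1+\E\Bigl\|\sum_iZ_i\Bigr\|\Bigr).
\end{equation}
The remaining tools are standard symmetrization, multiplier, and chaining arguments, as developed in the same book.

\begin{proof}[Proof of Lemma~\ref{lem:disc}]
\emph{Upper bound on a square grid.} For a mean-zero variable $Z$, let $W(Z)$ be the expected maximum staircase sum in a $g\times g$ array of independent copies of $Z$. The complement of a staircase is a rotated staircase, so $W(-Z)=W(Z)$. Let $\epsilon$ be a uniform sign independent of $\zeta\ge0$. By convexity, $W(\epsilon\zeta)$ is subadditive in $\zeta$ and increasing in its stochastic order. For a further independent $\zeta'\ge0$, Jensen's inequality gives $W(\epsilon\zeta\zeta')\ge\E\zeta'\,W(\epsilon\zeta)$.

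For $0<q\le1$, let $Z^q$ be a sum of a Poisson$(q)$ number of signs, and let $\beta_q$ be Bernoulli$(q)$. Since $\Pr(|Z^q|\ge1)\ge q/3$, the Poisson form of \eqref{eq:LS} gives
\[
W(\epsilon\beta_q)\le3W(\epsilon\beta_{q/3})\le3W(Z^q)\le C\sqrt q\,g\,\ell(g).
\]
Writing $\zeta=\int_0^\infty\mathbf 1\{\zeta>z\}\,dz$, we obtain
\begin{equation}\label{eq:multiplier}
W(\epsilon\zeta)\le Cg\,\ell(g)\int_0^\infty\sqrt{\Pr(\zeta>z)}\,dz.
\end{equation}
Let $\xi,\xi'$ be independent Poisson$(\theta)$ variables, with $\theta\ge1$. Their difference has variance $2\theta$ and fourth moment at most $C\theta^2$. Symmetrization gives $W(\xi-\theta)\le W(\xi-\xi')\le2W(\xi-\theta)$. Hence \eqref{eq:multiplier} yields
\begin{equation}\label{eq:grid}
W(\xi-\theta)\le Cg\sqrt\theta\,\ell(g).
\end{equation}

\emph{Part (b).} Place a Poisson$(g^2)$ number of signed points in the square. The grid cells crossed by the boundary of a staircase lie on a monotone path of at most $2g$ cells. There are at most $4^g$ such paths. An exponential moment bound shows that the largest point count on a path has mean at most $Cg$. Rounding staircases to the grid in \eqref{eq:LS} therefore gives $W(Z^1)\ge cg\,\ell(g)-Cg$.

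Now use $|Z^1|\le z_0+(|Z^1|-z_0)^+$ and \eqref{eq:multiplier}:
\[
W(Z^1)\le z_0W(\epsilon)+Cg\,\ell(g)\int_{z_0}^\infty\sqrt{\Pr(|Z^1|>z)}\,dz.
\]
A large constant $z_0$ gives $W(\epsilon)\ge cg\,\ell(g)$ for all large $g$. The remaining values of $g$ are covered by $W(\epsilon)\ge1/2$, which follows by using one corner cell. The moment bounds above imply $\E|\xi-\xi'|\ge c\sqrt\theta$. Thus
\[
W(\xi-\theta)\ge\tfrac12\E|\xi-\xi'|\,W(\epsilon)\ge cg\sqrt\theta\,\ell(g).
\]
Rotating the array proves (b).

\emph{Part (a).} First take Poisson entries and bound $\E\disc(\xi)$. Adding independent centered entries cannot decrease this expectation, so assume that the total mean is $\mu$. Represent the array by a homogeneous Poisson process on the square, with equal rows and with column widths proportional to the means. Write $\bar\Pi(S)$ for its centered count. Each staircase of the array becomes a union of at most $r=\min\{k,\tau\}$ rectangles $[0,x]\times[y,1]$.

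If $\mu\le(2r)^8$, symmetrization and \eqref{eq:LS} give the bound $C\sqrt\mu\,\ell(\mu)\le C\sqrt\mu\,\ell(\min\{r,\mu\})$.

Otherwise, choose $j_0$ with $2r^2\le2^{j_0}<4r^2$, and put $j_1=\lceil\log_2\sqrt\mu\rceil\ge j_0$. Let $S_j$ be obtained by rounding the rectangles of $S$ outward to mesh $2^{-j}$. The area of $S_j\setminus S$ is at most $2^{1-j}$. Therefore
\[
\bar\Pi(S)\le\bar\Pi(S_{j_0})+\sum_{j=j_0}^{j_1-1}|\bar\Pi(S_j\setminus S_{j+1})|+2\sqrt\mu.
\]
By \eqref{eq:grid}, the maximum of the first term has mean at most $C\sqrt\mu\,\ell(r)$. The set $S_{j+1}$ determines $S_j$ and has at most $(2^{j+1}+1)^{2r}$ possible values. Bernstein's inequality and a union bound show that the maximum of the $j$th summand has mean at most $C(\sqrt{\mu2^{-j}rj}+rj)$. These bounds sum to at most
\[
C\bigl(\sqrt{\mu j_0/r}+rj_1^2\bigr)\le C\sqrt\mu.
\]
Rounding inward bounds $-\bar\Pi(S)$ in the same way. This proves the required bound on $\E\disc(\xi)$ for Poisson entries.

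A binomial variable is dominated in convex order by a Poisson variable with the same mean. Since discrepancy is convex in the entries, the bound also holds for binomial entries. Decomposing these into Bernoulli variables and applying \eqref{eq:HJ}, with the maximum over staircases as the norm, gives the eighth-moment bound. The Poisson case follows by approximating each entry by binomial variables with the same mean, for which all moments converge.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Coffman and Leighton(1989)]{CL}
E.~G. Coffman, Jr. and F.~T. Leighton. A provably efficient algorithm for dynamic storage allocation. \emph{Journal of Computer and System Sciences}, 38:2--35, 1989.

\bibitem[Farach-Colton et~al.(2024)]{FKSW}
M.~Farach-Colton, W.~Kuszmaul, N.~Sheffield, and A.~Westover. A nearly quadratic improvement for memory reallocation. arXiv:2405.12152, 2024.

\bibitem[Gupta et~al.(2017)]{GGKW}
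A.~Gupta, G.~Guruganesh, A.~Kumar, and D.~Wajc. Fully-dynamic bin packing with limited repacking. arXiv:1711.02078, 2017.

\bibitem[Jin(2026)]{Jin}
C.~Jin. Memory reallocation with polylogarithmic overhead. arXiv:2602.15417, 2026.

\bibitem[Jonckheere and Leskel\"a(2007)]{JL}
M.~Jonckheere and L.~Leskel\"a. Stochastic bounds for two-layer loss systems. arXiv:0708.1927, 2007.

\bibitem[Kanoria(2021)]{Kanoria}
Y.~Kanoria. Dynamic spatial matching. arXiv:2105.07329, 2021.

\bibitem[Karp et~al.(1984)]{KLM}
R.~M. Karp, M.~Luby, and A.~Marchetti-Spaccamela. A probabilistic analysis of multidimensional bin packing problems. In \emph{Proceedings of the 16th ACM Symposium on Theory of Computing}, pages 289--298, 1984.

\bibitem[Kelly(1991)]{Kelly}
F.~P. Kelly. Loss networks. \emph{Annals of Applied Probability}, 1:319--378, 1991.

\bibitem[Ledoux and Talagrand(1991)]{LT}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

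\bibitem[Leighton and Shor(1989)]{LS}
T.~Leighton and P.~Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. \emph{Combinatorica}, 9:161--187, 1989.

\bibitem[Megow and N\"olke(2020)]{MN}
N.~Megow and L.~N\"olke. Online minimum cost matching on the line with recourse. arXiv:2001.03107, 2020.

\bibitem[Moradi et~al.(2026)]{Moradi}
S.~Moradi, A.~Saur\'e, and J.~Patrick. Dynamic bid pricing approach for parcel admission and capacity management in smart locker networks. arXiv:2612.39948, 2026.

\bibitem[Rhee and Talagrand(1988)]{RT}
W.~T. Rhee and M.~Talagrand. Exact bounds for the stochastic upward matching problem. \emph{Transactions of the American Mathematical Society}, 307:109--125, 1988.

\bibitem[Sailer et~al.(2026)]{Sailer}
D.~Sailer, R.~Klein, and C.~Steinhardt. Dynamic demand management for parcel lockers, 2026.

\bibitem[Shor(1986)]{Shor}
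P.~W. Shor. The average-case analysis of some on-line algorithms for bin packing. \emph{Combinatorica}, 6:179--200, 1986.

\bibitem[Su\'arez et~al.(2026)]{SDR}
C.~A. Su\'arez, A.~Deza, and T.~Raviv. Admission and assortment optimization for multi-size automated parcel lockers. arXiv:2607.01489, 2026.

\end{thebibliography}
\end{document}
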